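\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\renewcommand{\labelenumi}{(\roman{enumi})}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Ex}{\mathsf E}
\newcommand{\X}{\mathcal X}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\mis}{mis}
\DeclareMathOperator{\rd}{rd}
\DeclareMathOperator{\Per}{Per}
\DeclareMathOperator{\dist}{dist}

\title{A Majorize-Minimize approximation scheme for\\ $\ell_2-\ell_0$ tomographic reconstruction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the global minimization of least squares criteria with a nonconvex $\ell_2-\ell_0$ penalty on the image gradient, when the observation operator is nonlocal and ill-conditioned. The main example is the reconstruction of a two- or three-dimensional image from its X-ray transform. We construct a Majorize-Minimize algorithm which, for every fixed $\varepsilon>0$, reaches $1+\varepsilon$ times the global minimum in polynomial time. The time bound depends neither on the data nor on the regularization parameters. It covers the discrete Mumford-Shah and Potts models and their usual smooth approximations. To our knowledge, no constant approximation ratio was previously available for this problem. We also show that, unless $\mathrm P=\mathrm{NP}$, the cost cannot be made polynomial in $1/\varepsilon$, and no approximation scheme exists when only two projections are observed.
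\end{abstract}

\section{Introduction}

This paper proves that nonconvex edge-preserving reconstruction from complete X-ray data can be solved globally in polynomial time, up to any prescribed relative error in the criterion. The problem reads
\begin{equation}\label{e:pb}
\underset{x\in\R^N}{\mathrm{minimize}}\quad
F_\delta(x)=\tfrac12\|Hx-y\|^2+\Psi_\delta(x),\qquad
\Psi_\delta(x)=\sum_s\psi_\delta(\|V_sx\|),
\end{equation}
where $H$ is the observation operator, $y$ contains the data, and the $V_s$ compute discrete gradients. The potential is of $\ell_2-\ell_0$ type: $\psi_\delta(a)$ behaves as $\lambda a^2/(2\delta^2)$ near $0$ and tends to $\lambda$ at infinity. The truncated quadratic gives the weak membrane model \cite{BZ}, a discrete form of the Mumford-Shah functional \cite{MS}. The limit $\delta=0$ gives the Potts model, which counts the jumps of the image.

Chouzenoux, Jezierska, Pesquet and Talbot \cite{CJPT} proved that a Majorize-Minimize (MM) subspace algorithm converges to a critical point of such criteria when they are smooth. In their tomography experiment, the nonconvex penalty gave a markedly better image than a convex one, but different descent methods stopped at different values of the criterion. No combinatorial method could serve as a benchmark, since $H$ was not a sparse convolution. Moreover, their analysis of the limit $\delta\to0$ concerns global minimizers. This raises the question of whether the global minimum can be approached efficiently at all.

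Earlier answers fall into two groups.
\begin{enumerate}
\item For general operators, Problem \eqref{e:pb} is NP-hard \cite{AW}. Level sets \cite{RR}, iterative thresholding \cite{FW}, splitting \cite{SWFU} and MM methods \cite{CJPT,KSW} have been applied to it, without a bound on the ratio between the value obtained and the minimum. The rates in \cite{CP} require strong convexity.
\item Global guarantees are known for special operators. When $H$ is the identity and gray levels are quantized, graph cuts give the ratio $2$ for the Potts model \cite{BVZ,FG}, and a ratio growing as the square root of the truncation level for the truncated quadratic \cite{KVT}. Recovery results hold under a restricted isometry condition \cite{XF}, and approximation algorithms exist for structures of bounded treewidth \cite{BC}.
\end{enumerate}

Tomography presents three difficulties that are absent from denoising. The normal operator $H^*H$ couples every pair of pixels. Its condition number grows with the resolution, so that a multiple of the identity is a very loose majorant. Finally, an isolated pixel costs $O(\lambda)$ whatever its height, and a few such pixels can cancel the low frequencies of a large error.

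The contributions of this paper are:
\begin{itemize}
\item a stability inequality which rules out this cancellation for operators smoothing by at most half a derivative, the order of the X-ray transform (Proposition~\ref{p:stab});
\item a family of nonconvex tangent majorants of $F_\delta$, each of which can be minimized exactly over a finite search set, and one of which is nearly tight at a nearly optimal image;
\item a polynomial-time approximation scheme in dimensions two and three, uniform in $y$, $\lambda$ and $\delta\ge0$ (Theorem~\ref{t:main}), with a version for finitely many rays (Corollary~\ref{c:rays});
\item two hardness results which delimit this theorem (Propositions~\ref{p:fptas} and~\ref{p:two}).
\end{itemize}
These are complexity results. The degree of the polynomial is far too large for practical use.

Several tools are adapted from other areas. Dynamic programming on a randomly shifted dyadic dissection comes from Arora \cite{Arora}. The treatment of $H^*H$ is inspired by multipole and wavelet compression \cite{GR,BCR} and by random dyadic grids \cite{NTV}. We also use hierarchical bases \cite{Yse}, the boxing argument of Gustin \cite{Gus}, and a monotonicity under coarsening similar to that of Gobbino \cite{Gob}. The versions needed here are proved in full.

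Section~\ref{s:class} describes the criteria and proves the stability inequality. Section~\ref{s:method} builds the majorants and the algorithm, whose convergence is established in Section~\ref{s:conv}. Section~\ref{s:appl} deals with sampled and incomplete data and with the lower bounds.

\section{Class of objective functions}\label{s:class}

Let $d\in\{2,3\}$, $n\ge2$, $\Omega=\{0,\dots,n-1\}^d$ and $N=n^d$. Let $p$ be the integer such that $2^{p-1}<n\le2^p$. An \emph{edge} is a pair $e=(i,j)$ with $j=i+\mathbf e_k$ for some $k$, and $\nabla_ex=x_j-x_i$. Each vector $V_sx$ lists the differences on some edges starting from one pixel, and every edge of $\Omega$ is listed exactly once. This includes the isotropic and anisotropic penalties.

The scales $t,T,\rho,\ell$ are always powers of two. The letters $C$ and $c$ denote positive constants, which may change from line to line and depend only on $d$ and on the numbers $\sigma,L$ of Assumption~\ref{a:H}.

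\subsection{Nonconvex potentials}

\begin{assumption}\label{a:psi}
Let $\lambda>0$ and $\delta\ge0$. If $\delta>0$, then $\psi_\delta(a)=\lambda h(a^2/(2\delta^2))$, where $h$ is concave, nondecreasing, and satisfies $u/(1+u)\le h(u)\le\min(u,1)$ for $u\ge0$. If $\delta=0$, then $\psi_0(0)=0$ and $\psi_0(a)=\lambda$ for $a\ne0$.
\end{assumption}

The five potentials of \cite{CJPT} (truncated quadratic, Geman-McClure, Welsch, hyperbolic tangent and Tukey) are obtained with
\[
h(u)=\min(u,1),\quad \frac u{1+u},\quad 1-e^{-u},\quad \tanh u,\quad 1-(1-u/3)_+^3 .
\]
The ratio $\psi_\delta(a)/a^2$ is nonincreasing, so $\sqrt{\psi_\delta}$ is subadditive. With $G(v)=\frac12\|Hv\|^2+\Psi_\delta(v)$, Minkowski's inequality gives
\begin{equation}\label{e:tri}
\sqrt{F_\delta(x\pm v)}\le\sqrt{F_\delta(x)}+\sqrt{G(v)},\qquad
\sqrt{G(x-x')}\le\sqrt{F_\delta(x)}+\sqrt{F_\delta(x')}.
\end{equation}
For $\beta>0$, we also use the auxiliary \emph{energy}
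\[
\mathcal E_\beta(v)=\sum_e\min(\beta|\nabla_ev|^2,\lambda).
\]
The energy of a cube or of a segment is the part of this sum carried by its edges.

\subsection{Observation operators}

Unless otherwise stated, images are extended by zero to $\Z^d$. For a finitely supported $v$ with Fourier series $\widehat v$, let
\[
\|v\|_{\pm\sigma}^2=(2\pi)^{-d}\int_{[-\pi,\pi]^d}|\omega|^{\pm2\sigma}|\widehat v(\omega)|^2\,d\omega .
\]

\begin{assumption}\label{a:H}
The operator $H$ maps $\R^\Omega$ linearly into a Hilbert space. There exist $\sigma\in(0,1/2]$ and $L\ge1$ such that:
\begin{enumerate}
\item $\|v\|_{-\sigma}^2\le L\|Hv\|^2$ for every $v\in\R^\Omega$;
\item $H^*H$ is the restriction to $\Omega\times\Omega$ of a sum $\sum_{1\le\rho\le2^{p+1}}K_\rho$ of symmetric kernels on $\Z^d$ with
\[
|\nabla_i^a\nabla_j^bK_\rho(i,j)|\le L\rho^{2\sigma-d-a-b},\qquad a,b\in\{0,1\},
\]
and $K_\rho(i,j)=0$ whenever $\rho\le2^p$ and $|i-j|_\infty>\rho$. Here $\nabla_i$ and $\nabla_j$ are first differences in any coordinate of $i$ and of $j$.
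\end{enumerate}
\end{assumption}

The entries of $H^*H$ are then bounded, so that
\begin{equation}\label{e:crude}
c\|v\|^2\le\|v\|_{-\sigma}^2\le L\|Hv\|^2\le CN\|v\|^2 .
\end{equation}
Hence $F_\delta$ is coercive. Being lower semicontinuous, it attains its minimum, denoted by $F^*$.

Identify $x$ with the function equal to $x_i$ on $i+[0,1)^d$. Its X-ray transform is $\X x(\vartheta,a)=\int_\R x(a+r\vartheta)\,dr$, for $|\vartheta|=1$ and $a\perp\vartheta$, with the $L^2$ norm on the set of lines. For $d=2$, this is the Radon transform.

\begin{proposition}\label{p:xray}
The operator $\X$ satisfies Assumption~\ref{a:H} with $\sigma=1/2$ and $L$ depending only on $d$.
\end{proposition}

\begin{proof}
The operator $\X^*\X$ is the convolution with $2|a|^{1-d}$, whose Fourier multiplier is a positive multiple of $1/|\omega|$ \cite[Chapter II]{Nat}. On $[-\pi,\pi]^d$, the Fourier transform of a unit pixel has modulus at least $(2/\pi)^d$. This gives (i).

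Choose a smooth radial $g\ge0$ supported in $|a|\le1/2$. By homogeneity, it can be normalized so that $2|a|^{1-d}=\int_0^\infty r^{-d}g(a/r)\,dr$. Define $K_\rho(i,j)$ by restricting this integral to $(\rho/2,\rho]$ and integrating over the pixels $i$ and $j$. Use instead $(0,1]$ for $\rho=1$ and $(2^p,\infty)$ for $\rho=2^{p+1}$. The support condition holds. Derivatives of order $l\le2$ of the integrand are $O(r^{-d-l})$, which gives the bounds for $\rho\ge2$. For $\rho=1$, they follow from the local integrability of $|a|^{1-d}$.
\end{proof}

\subsection{A stability inequality}

The next result says that the data term and the energy together control the truncated values of an image, with a gain $T^{2\sigma}$ over \eqref{e:crude}. No bound on the height of the jumps is assumed.

\begin{proposition}\label{p:stab}
Let $0<\sigma\le1/2$, $T\le n$ and $T^{2+2\sigma}\le8\beta$. For every $v\in\R^\Omega$,
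\[
\sum_{i\in\Omega}\min\big(T^{2\sigma}v_i^2,\lambda/T\big)\le C\big(\|v\|_{-\sigma}^2+\mathcal E_\beta(v)\big).
\]
\end{proposition}

\begin{proof}
Up to a factor $8$, we may assume that $\beta=T^{2+2\sigma}$. Let $a=(\lambda T^{-1-2\sigma})^{1/2}$ and let $u$ be $v$ clipped to $[-a,a]$. The left-hand side is $T^{2\sigma}\|u\|^2$. Tiling from each corner covers $\Omega$ by $2^d$ families of disjoint cubes $Q\subset\Omega$ of side $T$. It suffices to treat one family. Let $E_Q$ be the energy of $Q$ and $\mu_Q$ a median of $u$ on $Q$.

If $i,j\in Q$ lie on an axis-parallel line whose energy in $Q$ is $E'$, then $(u_i-u_j)^2\le4T^{-1-2\sigma}E'$. Indeed, either $E'\ge\lambda$, or no term of $E'$ is truncated and the Cauchy-Schwarz inequality applies. Join arbitrary points of $Q$ by changing one coordinate at a time. Each line is used by $T^{d+1}$ pairs, and $|u_i-u_j|\ge|u_i-\mu_Q|$ for at least half of the points $j$. Therefore
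\begin{equation}\label{e:poinc}
T^{2\sigma}\sum_{i\in Q}(u_i-\mu_Q)^2\le CE_Q .
\end{equation}
The same paths show that, for a set $Z$ and a cube $Q'$ of side $r$,
\begin{equation}\label{e:iso}
|Q'\cap Z|\,|Q'\setminus Z|\le r^{d+1}\Per(Z;Q'),
\end{equation}
where $\Per(Z;Q')$ counts the edges of $Q'$ with exactly one end in $Z$.

Let $\kappa\in(0,1)$ be a small constant. By \eqref{e:poinc}, it remains to bound $T^{d+2\sigma}\sum\mu_Q^2$ over the cubes with $E_Q<\kappa T^{d+2\sigma}\mu_Q^2$. Consider such a cube and suppose that $\mu=\mu_Q>0$, the other sign being symmetric. Since $\mu\le a$,
\[
\sum_{e\subset Q}\min(|\nabla_ev|,\mu)\le\sqrt{dT^dE_Q/\beta}+\mu E_Q/\lambda\le C\sqrt\kappa\,\mu T^{d-1}.
\]
By averaging over levels, there is $\mu'\in(\mu/2,\mu)$ such that $Z=\{i\in Q:v_i\le\mu'\}$ satisfies $\Per(Z;Q)\le C\sqrt\kappa\,T^{d-1}$. Moreover $|Z|\le|Q|/2$. By \eqref{e:iso}, the density of $Z$ in $Q$ is at most $2^{-d-1}$ if $\kappa$ is small.

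Among the cubes obtained by successive bisections of $Q$, let $Q_1,Q_2,\dots$ be the maximal ones in which $Z$ has density greater than $2^{-d-1}$. They are disjoint and cover $Z$. By maximality, the density in each of them is at most $1/2$. By \eqref{e:iso}, their sides $r_j$ satisfy
\begin{equation}\label{e:box}
\sum_jr_j^{d-1}\le C\sqrt\kappa\,T^{d-1}.
\end{equation}
With distances in the maximum norm, define on $\Z^d$
\[
f_0=\dist(\cdot,\Z^d\setminus Q)/T,\qquad f_j=\big(1-\dist(\cdot,Q_j)/r_j\big)_+,\qquad
\phi_Q=\big(f_0-\max_{j\ge1}f_j\big)_+ ,
\]
an empty maximum being zero. The function $\phi_Q$ is supported in $Q\setminus Z$, where $v>\mu/2$. Its sum is at least $cT^d-C\sum r_j^d\ge cT^d/2$ for small $\kappa$. Thus $\mu_Q\langle v,\phi_Q\rangle\ge c\mu_Q^2T^d$.

Put $[f]^2=\sum_{i\ne j}(f(i)-f(j))^2|i-j|^{-d-2\sigma}$. Plancherel's identity gives $\|f\|_\sigma\le C[f]$. Counting pairs gives $[f_0]^2\le CT^{d-2\sigma}$ and $[f_j]^2\le Cr_j^{d-2\sigma}$. An increment of a maximum is at most the largest increment, so
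\[
[\phi_Q]^2\le2[f_0]^2+2\sum_{j\ge1}[f_j]^2\le CT^{d-2\sigma}+CT^{1-2\sigma}\sum_jr_j^{d-1}\le CT^{d-2\sigma}.
\]
The second inequality uses $\sigma\le1/2$. Finally, let $\phi=\sum\mu_Q\phi_Q$. The supports are disjoint, so $[\phi]^2\le2\sum\mu_Q^2[\phi_Q]^2$. Hence
\[
cT^d\sum\mu_Q^2\le\langle v,\phi\rangle\le C\|v\|_{-\sigma}\Big(T^{d-2\sigma}\sum\mu_Q^2\Big)^{1/2},
\]
that is, $T^{d+2\sigma}\sum\mu_Q^2\le C\|v\|_{-\sigma}^2$.
\end{proof}

\section{Proposed minimization method}\label{s:method}

As in \cite{CJPT}, an iteration minimizes a tangent majorant over a restricted set of displacements. Here the majorant keeps the nonconvex potential. It is tractable because it limits the information exchanged between a dyadic cube and the rest of the image. The accuracy is governed by an integer $m\ge2$, and we set
\[
M=m+\lceil\log_2(p+1)\rceil .
\]

\subsection{Majorant of the data term}

Given a shift $\xi\in\{0,\dots,2^p-1\}^d$, the \emph{root cube} is $-\xi+[0,2^{p+1})^d$. It contains $\Omega$. Its successive bisections give the \emph{dyadic cubes}. The algorithm tries every shift. In the analysis, $\xi$ is uniformly distributed and $\Ex$ is the corresponding expectation.

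Let $P_t$ replace an image by its averages over the dyadic cubes of side $t$, and let
\[
\tn u^2=\sum_{1\le t\le2^{p+1}}t^{2\sigma}\|P_tu\|^2 .
\]
For $t\le2^p$, the quadratic form $\Ex\|P_tv\|^2$ has Fourier multiplier
\[
\prod_{k=1}^d\Big(\frac{\sin(t\omega_k/2)}{t\sin(\omega_k/2)}\Big)^2\le C\min\big(1,(t|\omega|)^{-2}\big).
\]
The term $t=2^{p+1}$ is at most twice the preceding one. Summing over $t$, we get, for every $v$ independent of $\xi$,
\begin{equation}\label{e:haar}
\Ex\tn v^2\le C\|v\|_{-\sigma}^2 .
\end{equation}
The \emph{moments} of $u$ in a dyadic cube of side $\ell$ are its sums over the dyadic subcubes of side $\max(1,4^{-m}\ell)$. There are at most $4^{md}$ of them.

\begin{lemma}\label{l:maj}
Under Assumption~\ref{a:H}, one can construct for every shift two positive semidefinite quadratic forms $A$ and $R$ on $\R^\Omega$ such that:
\begin{enumerate}
\item $\|Hu\|^2\le A(u)\le\|Hu\|^2+2R(u)$ and $\|Hu\|^2+R(u)\le C\tn u^2$ for every $u$;
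\item $\Ex R(v)\le C2^{-m/4}\|v\|_{-\sigma}^2$ for every $v$ independent of $\xi$;
\item $A=\sum_QA_Q$, where $Q$ ranges over the dyadic cubes and $A_Q(u)$ depends only on the moments of $u$ in $Q$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $\rho$. For a dyadic cube $B$ of side $\rho$, let $u_B$ be the restriction of $u$ to $B$, and put
\[
n_B(u)=\rho^\sigma\sum_{t\le\rho}\frac t\rho\|P_tu_B\|,\qquad
a_B(u)^2=\sum_{t\le\rho}\Big(\frac t\rho\Big)^{1/2}t^{2\sigma}\|P_tu_B\|^2 .
\]
Write $u_B=P_\rho u_B+\sum_{t<\rho}(P_t-P_{2t})u_B$. The term of index $t\le\rho$ has $\ell_1$ norm at most $\rho^{d/2}\|P_tu_B\|$. If $t<\rho$, it has zero sum on each dyadic cube of side $2t$. When it is paired with $K_\rho$, we may therefore subtract the value of the kernel at a corner of each such cube, which gains a factor $Ct/\rho$. Doing this in both variables yields
\begin{equation}\label{e:pair}
|u_B^\top K_\rho u'_{B'}|\le C\,n_B(u)\,n_{B'}(u').
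\end{equation}

Let $\tau=\max(1,2^{-m}\rho)$ and $\bar u=P_\tau u$. Both $\|P_t\bar u_B\|$ and $\|P_t(u-\bar u)_B\|$ are at most $\|P_tu_B\|$, and the latter vanishes for $t\ge\tau$. Since $\rho^\sigma t/\rho\le(t/\rho)^{1/2}t^\sigma$, the Cauchy-Schwarz inequality gives
\begin{equation}\label{e:nB}
n_B(\bar u)\le n_B(u)\le Ca_B(u),\qquad n_B(u-\bar u)\le C2^{-m/4}a_B(u).
\end{equation}
Call \emph{blocks} the dyadic cubes of side $\min(2^m\rho,2^{p+1})$, and set $\widetilde K_\rho(u)=\sum_{Q\text{ block}}\bar u_Q^\top K_\rho\bar u_Q$. Let $\chi_B=1$ if $B$ touches a block other than its own, and $\chi_B=0$ otherwise. Only equal or touching cubes $B,B'$ interact through $K_\rho$. Apply \eqref{e:pair} and \eqref{e:nB} to the replacement of $u$ by $\bar u$ for pairs in one block, and to the whole interaction for the other pairs. For some constant $C_1$, we obtain
\[
|u^\top K_\rho u-\widetilde K_\rho(u)|\le R_\rho(u):=C_1\sum_B(2^{-m/4}+\chi_B)\,a_B(u)^2 .
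\]

Define $R=\sum_\rho R_\rho$ and $A=R+\sum_\rho\widetilde K_\rho$. Since $\sum_\rho\sum_Ba_B(u)^2\le C\tn u^2$, (i) follows. The $\chi_B$ vanish unless $2^m\rho\le2^p$. In that case, fix $\xi$ modulo $\rho$. This fixes the cubes $B$ meeting $\Omega$ and the numbers $a_B(v)$, and $\chi_B=1$ with conditional probability at most $2d\,2^{-m}$. Together with \eqref{e:haar}, this proves (ii). Finally, the term of $\widetilde K_\rho$ attached to a block depends only on its moments, and $R$ is a linear combination of the squares $(\sum_{i\in Q}u_i)^2$. This proves (iii).
\end{proof}

\subsection{Wall dictionaries}\label{s:dict}

This construction uses parameters $\beta\ge1$, $U>0$ and $q\in2^\Z$, which will be set by the algorithm. Let $T$ be the smallest power of two with $T^{2+2\sigma}>\beta$, or $2^p$ if that is smaller. Then
\begin{equation}\label{e:T}
T\ge2,\qquad T^{2+2\sigma}\le8\beta,\qquad\text{and}\quad \beta<T^{2+2\sigma}\ \text{ if }T<2^p .
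\end{equation}
Put
\[
q'=2^{-3dp}q,\qquad \mathcal U=q'\Z\cap[-U,U],\qquad \theta_t=\sqrt{\lambda t/\beta},
\]
and let $\eta(t,j)$ be the largest element of $2^\Z$ not exceeding $2^{-(M-j)_+}\theta_t$.

We use coordinates in which the root cube is $[0,2^{p+1})^d$. The integer points of its closure are called \emph{nodes}. Those in $T\Z^d$ are \emph{top nodes} and have scale $T$. For any other node $\nu$, the \emph{scale} $t(\nu)$ is the largest power of two dividing all its coordinates. Its \emph{direction} $k(\nu)$ is the largest $k$ such that $\nu_k/t(\nu)$ is odd, and its \emph{parents} are $\nu^\pm=\nu\pm t(\nu)\mathbf e_{k(\nu)}$. Nodes are ordered by decreasing scale, then by increasing direction, so that parents come first.

For a dyadic cube $Q=a+[0,T)^d$, we define the \emph{bubble}
\[
\zeta_Q(i)=\prod_k\big(1-|2(i_k-a_k)/T-1|\big)_+ .
\]
It has sum $(T/2)^d$ and vanishes wherever a coordinate is a multiple of $T$.

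A dyadic cube $Q=a+[0,\ell)^d$ with $\ell\ge2$ has $d$ \emph{walls} $\Gamma=\{i\in Q:i_k=a_k+\ell/2\}$, of side $\ell$. A wall is \emph{small} if $\ell\le2^mT$, and \emph{large} otherwise. Its \emph{cells} are the closed $(d-1)$-dimensional cubes obtained by successive bisections of its closure $\overline\Gamma$. A cell of side $2^{-j}\ell$ has \emph{depth} $j$. We only use cells of side at most
\[
t_\Gamma=\min\big(T,\max(1,2^{-m}\ell)\big).
\]
The \emph{new nodes} of such a cell, of side $2t\ge2$, are its points in $t\Z^d$ other than its corners. They have scale $t$, and their parents lie in the cell.

A \emph{code} for $\Gamma$ consists of the following data.
\begin{enumerate}
\item Values at the points of $\overline\Gamma\cap t_\Gamma\Z^d$. They belong to $\mathcal U$ if the wall is small, and are zero if it is large.
\item A recursive subdivision of the cells of side $t_\Gamma$. At most $8\cdot2^{j(d-2)}$ cells of depth $j$ are split. No cell is split if it has side $1$, has depth at least $M$, or lies in a large wall.
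\item For each split cell, of depth $j$ and side $2t$, one instruction per new node. It assigns to the node either the mean of the values at its parents, or the value at a specified parent plus $l\,\eta(t,j+1)$, with $l\in\Z$ and $|l|\le8d\,2^{M-j}$.
\item If $\ell\le T$, a coefficient in $\mathcal U$ for the bubble of the dyadic cube of side $T$ containing $\Gamma$.
\end{enumerate}
Each split cell computes its new values in order and passes them to its children. Multilinear interpolation on the final cells, taken half-open, followed by the addition of the bubble term, defines a function on $\Gamma$. The \emph{dictionary} $\mathcal D_\Gamma$ is the set of these functions.

A split cell of depth $j$ requires $O(M-j+1)$ bits, including those which say whether its children are split. Since $d\le3$, a code has length at most
\begin{equation}\label{e:bits}
C4^m\log(2|\mathcal U|)+C\sum_{j<M}2^{j(d-2)}(M-j+1)\le C4^m\log(N|\mathcal U|).
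\end{equation}

\subsection{Majorize-Minimize iteration}

Let $b=(b_\Gamma)_\Gamma$ with $b_\Gamma\in\mathcal D_\Gamma$. For an edge $(i,j)$ of $\Omega$, consider the smallest dyadic cube containing both ends. The point $j$ lies on the wall $\Gamma$ of this cube which is normal to the edge. We say that $\Gamma$ \emph{carries} the edge, and write $b(i,j)=b_\Gamma(j)$. Let $\mis(u,b)$ be the number of edges with $b(i,j)\ne u_j$. For $z,u\in\R^\Omega$, define
\begin{align*}
\Theta_z(u,b)={}&\tfrac12\|Hz-y\|^2+\langle Hz-y,Hu\rangle+\tfrac12A(u)+\lambda\mis(u,b)\\
&+\sum_s\psi_\delta\Big(\big\|\big(z_j+b(i,j)-z_i-u_i\big)_{(i,j)\text{ listed in }V_s}\big\|\Big).
\end{align*}
Each mismatch changes one potential, by at most $\lambda$. Lemma~\ref{l:maj} thus gives
\begin{equation}\label{e:sand}
F_\delta(z+u)\le\Theta_z(u,b)\le F_\delta(z+u)+R(u)+2\lambda\mis(u,b),\qquad\Theta_z(0,0)=F_\delta(z).
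\end{equation}

\begin{lemma}\label{l:dp}
The function $\Theta_z$ can be minimized over $u\in\mathcal U^\Omega$ and $b\in\prod_\Gamma\mathcal D_\Gamma$ in $(N|\mathcal U|)^{C4^{md}}$ operations.
\end{lemma}

\begin{proof}
Assign $A_Q/2$ to the cube $Q$. Assign to each pixel its linear term, the potentials of the edges starting from it, and the mismatches of the edges ending at it. The edges crossing one face of a dyadic cube $Q$ are carried by a single wall. A \emph{state} of $Q$ consists of the codes of these walls, at most $2d$ in number, and of the moments of $u$ in $Q$. A moment takes at most $N|\mathcal U|$ values. By \eqref{e:bits}, there are at most $(N|\mathcal U|)^{C4^{md}}$ states.

For each state, tabulate the smallest total of the terms assigned to $Q$ and its subcubes. For a pixel, this is a direct evaluation, with $u_i=0$ outside $\Omega$. For a larger cube, enumerate the codes of its $d$ walls and all moments of its children which are consistent with its own. These choices determine the states of the children. Add their table entries and $A_Q/2$, and keep the minimum. Minimizing over the states of the root and backtracking gives the result.
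\end{proof}

We also need a quantization which creates no jumps. Sort the values of $x$, and round the smallest value and each gap between consecutive values down to a multiple of $q$. Let $\rd_q(x)\in(q\Z)^\Omega$ be the resulting image. No difference between two pixels increases in absolute value, and each pixel moves by at most $Nq$. By \eqref{e:crude},
\begin{equation}\label{e:round}
\sqrt{F_\delta(\rd_q(x))}\le\sqrt{F_\delta(x)}+CN^2q .
\end{equation}

Let $\gamma\in(0,1/2]$, let $m=\lceil8\log_2(1/\gamma)\rceil$, and let $C_2$ be a large constant. Starting from any $x_0$, the algorithm repeats the following steps, the sequence being kept constant if $F_\delta(x_k)=0$:
\begin{equation}\label{e:algo}
\left\lfloor
\begin{array}{l}
q=\text{the largest element of }2^\Z\text{ not exceeding }\gamma N^{-2}\sqrt{F_\delta(x_k)},\\[1mm]
U=C_2\sqrt{F_\delta(x_k)},\qquad z=\rd_q(x_k),\\[1mm]
\beta=\max(1,\lambda/(2\delta^2))\text{ if }\delta>0,\qquad\beta=\max(1,\lambda/q'^2)\text{ if }\delta=0,\\[1mm]
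\text{for every shift }\xi,\text{ compute a minimizer }(u_\xi,b_\xi)\text{ of }\Theta_z\text{ by Lemma~\ref{l:dp}},\\[1mm]
x_{k+1}=\text{an image with the smallest criterion among }x_k\text{ and the }z+u_\xi .
\end{array}\right.
\end{equation}
With this choice of $\beta$, Assumption~\ref{a:psi} and \eqref{e:crude} give
\begin{equation}\label{e:compare}
\|v\|_{-\sigma}^2+\mathcal E_\beta(v)\le CG(v)\quad(v\in\R^\Omega),\qquad
\Psi_\delta(w)\le\beta\|\nabla w\|^2\quad(w\in(q'\Z)^\Omega).
\end{equation}
For the first inequality, note that $\mathcal E_\beta(v)\le2d\,\Psi_\delta(v)+\|\nabla v\|^2$.

\begin{remark}
The input consists of $\lambda$, $\delta$, $H^*y$, $\|y\|$ and the kernels $K_\rho$. We count elementary operations on real numbers and evaluations of $h$. The analysis only requires $\Theta_z$ to be minimized within an additive error $\gamma F_\delta(x_k)$, so its terms need only be evaluated to an inverse polynomial fraction of $F_\delta(x_k)$.
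\end{remark}

\section{Global convergence result}\label{s:conv}

The main task is to show that any displacement can be slightly modified so that it agrees with dictionary functions on most of each wall. We begin with two lemmas.

\subsection{Preliminary results}

Consider a function $v$ on an axis-parallel line of the closed root cube, and the \emph{dyadic segments} obtained by bisecting this line. A segment of length $t$ is \emph{steep} if the values at its ends differ by more than $\theta_t$. It is \emph{$j$-crowded} if it is steep and its dyadic ancestor of length $2^jt$ contains another steep dyadic segment of length $t$. For a dyadic segment $I=[\nu-t,\nu+t]$, put
\[
\Delta_I=v_{\nu+t}-v_{\nu-t},\qquad c_I=v_\nu-\tfrac12(v_{\nu-t}+v_{\nu+t}).
\]

\begin{lemma}\label{l:line}
If the line has energy $E'$, then:
\begin{enumerate}
\item there are at most $E'/\lambda$ steep dyadic segments of each length;
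\item for $j\ge1$, there are at most $2jE'/\lambda$ $j$-crowded segments, all lengths together;
\item $\sum\min(\beta c_I^2/t,\lambda)\le3E'$, the sum being over all $t\ge1$ and all dyadic $I$ of length $2t$ with $|\Delta_I|\le2\theta_t$.
\end{enumerate}
\end{lemma}

\begin{proof}
By the Cauchy-Schwarz inequality, a steep segment has energy at least $\lambda$. This gives (i).

Run along the line, and mark an edge whenever the accumulated energy reaches a new positive multiple of $\lambda$. There are at most $E'/\lambda$ marks, and every steep segment contains one. Call a dyadic segment a fork if both its halves contain marks. There are at most $E'/\lambda$ forks. If a dyadic segment $I$ has $r\ge2$ steep descendants of generation $j$, then there are at least $r-1\ge r/2$ forks in generations $0,\dots,j-1$ below $I$. Each fork is counted for at most $j$ segments $I$. This proves (ii).

Let $g(I)=\min(\beta\Delta_I^2/|I|,3\lambda)$, where $\Delta_I$ also denotes the increment over a unit segment. If $I$ has halves $I',I''$ of length $t$, then
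\[
(\Delta_{I'}^2+\Delta_{I''}^2)/t=\Delta_I^2/(2t)+2c_I^2/t .
\]
Hence the defect $g(I')+g(I'')-g(I)$ is nonnegative. The defects telescope, and their sum is at most $3E'$. If $|\Delta_I|\le2\theta_t$, then $g(I)\le2\lambda$. The defect is then at least $\lambda$ if $g(I')$ or $g(I'')$ is truncated, and equals $2\beta c_I^2/t$ otherwise. This proves (iii).
\end{proof}

Attach to each node $\nu$ the hat function $\varphi_\nu(i)=\prod_l(1-|i_l-\nu_l|/t_l)_+$. Here $t_l=T$ for a top node. For any other node, $t_l=t(\nu)$ if $l\le k(\nu)$ and $t_l=2t(\nu)$ if $l>k(\nu)$. If $w=\sum_\nu\alpha_\nu\varphi_\nu$, then $w_\nu=\alpha_\nu$ at top nodes, and
\begin{equation}\label{e:hier}
w_\nu=\alpha_\nu+\tfrac12(w_{\nu^-}+w_{\nu^+})
\end{equation}
at the others. Indeed, hats with an earlier scale or direction are affine on $[\nu^-,\nu^+]$, and the remaining ones, except $\varphi_\nu$, vanish at the three points.

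\begin{lemma}\label{l:hier}
With norms taken on $\Z^d$, one has $T^{-2}\|w\|^2+\|\nabla w\|^2\le C\sum_\nu t(\nu)^{d-2}\alpha_\nu^2$.
\end{lemma}

\begin{proof}
Let $w^{(t)}$ collect the hats of scale $t$, and let $a_t^2=t^{d-2}\sum_{t(\nu)=t}\alpha_\nu^2$. These hats have bounded overlap, so $\|w^{(t)}\|\le Cta_t$. Summing over $t\le T$ gives the bound on $\|w\|$.

Fix a direction $k$. The restriction of $w^{(t)}$ to $\{i_k\in t\Z\}$ has norm at most $Ct^{1/2}a_t$. Its centered second difference in direction $k$ is supported on this set and has norm at most $Ct^{-1/2}a_t$. For $t\le t'$, summation by parts gives
\[
|\langle\nabla_kw^{(t)},\nabla_kw^{(t')}\rangle|\le C(t/t')^{1/2}a_ta_{t'} .
\]
Summing over the scales and directions completes the proof.
\end{proof}

\begin{proposition}\label{p:struct}
Let $v\in(q\Z)^\Omega$ and $E=\|v\|_{-\sigma}^2+\mathcal E_\beta(v)$. There is a constant $C_0$ such that, if $U\ge C_0\sqrt E$, the following holds for at least half of the shifts. There exist $w\in(q'\Z)^\Omega$ and $b\in\prod_\Gamma\mathcal D_\Gamma$ with $v-w\in\mathcal U^\Omega$ and
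\[
\tn w^2+\beta\|\nabla w\|^2+\lambda\mis(v-w,b)\le Cm2^{-m}E .
\]
\end{proposition}

\begin{proof}
In Steps 1 to 4, $v$ is extended by mirror reflections. The closed root cube lies in a fixed union of $6^d$ copies of $\Omega$, whose energy is $6^d\mathcal E_\beta(v)$.

\medskip\noindent\emph{Step 1: a first correction.}
For a node $\nu$, let $r(\nu)$ be the largest power of two, not exceeding $2^p$, which divides at least one of its coordinates. Put $j(\nu)=\log_2(2r(\nu)/t(\nu))$. A node in a closed wall of side $\ell$ satisfies $j(\nu)\ge\log_2(\ell/t(\nu))$. In particular, $j(\nu)>m$ for all new nodes of cells and for the top nodes of large walls.

If $\nu$ is not a top node, we write $\Delta_\nu$ and $c_\nu$ for the quantities attached to $[\nu^-,\nu^+]$, and call $[\nu^-,\nu]$ and $[\nu,\nu^+]$ its \emph{halves}. We define $w^0=\sum\alpha_\nu\varphi_\nu$ and $\tilde v=v-w^0$ by going through the nodes in order, using \eqref{e:hier}. If $j(\nu)>m$, the following rules apply, with $t=t(\nu)$.
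\begin{itemize}
\item[(a)] At a top node with $|v_\nu|\le\theta_T/2$, set $\alpha_\nu=v_\nu$. Then $\tilde v_\nu=0$.
\item[(b)] If neither half is steep, set $\alpha_\nu=c_\nu$. Then $\tilde v_\nu=\frac12(\tilde v_{\nu^-}+\tilde v_{\nu^+})$.
\item[(c)] If exactly one half is steep, let $\nu'$ be the parent on the other half. Choose $\alpha_\nu$ of smallest modulus such that $\tilde v_\nu-\tilde v_{\nu'}\in\eta(t,j(\nu))\Z$.
\end{itemize}
In all other cases, $\alpha_\nu=0$. Thus $|\alpha_\nu|\le\theta_{t(\nu)}$ for every node. There are at most $dp$ rounds of averaging, and rounding to a multiple of a power of two does not refine a dyadic grid. Hence $w^0$ takes its values at the nodes in $2^{-dp}q\Z$.

In case (c), hats of scale less than $t$ vanish at $\nu$ and $\nu'$. Those of a given scale $t'\ge t$ and a given direction contribute at most $2\theta_{t'}t/t'=2\theta_t\sqrt{t/t'}$ to $|w^0_\nu-w^0_{\nu'}|$. The total is at most $7d\theta_t$, so
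\begin{equation}\label{e:link}
|\tilde v_\nu-\tilde v_{\nu'}|\le8d\,\theta_t .
\end{equation}

\medskip\noindent\emph{Step 2: cells without steep sides.}
The \emph{sides} of a cell are the segments joining its adjacent corners. A cell is \emph{calm} if none of them is steep. A cell of side $2t$ is \emph{rough} if one of its new nodes satisfies $|\Delta_\nu|\le2\theta_t$ and $|c_\nu|>\theta_t/(8d)$.

Consider a calm cell of side $2t$ which is not rough, and let $f$ be the multilinear interpolant of $v$ at its corners. Over an axis-parallel segment of length $t$, $f$ varies by at most $\theta_t/\sqrt2$. We claim that $|v_\nu-f_\nu|\le k(\nu)\theta_t/(8d)$ at each new node. Indeed, the corresponding bounds at the parents give $|\Delta_\nu|\le(\sqrt2+1/4)\theta_t\le2\theta_t$. Hence $|c_\nu|\le\theta_t/(8d)$, and the claim follows by induction.

The values of $v$ at adjacent points of $t\Z^d$ in the cell therefore differ by at most $(1/\sqrt2+1/4)\theta_t<\theta_t$. So all children are calm, and rule (b) applies to all new nodes. By iteration, \emph{in any calm cell, $\tilde v$ equals the multilinear interpolant of its corner values, except at points lying in a rough subcell} (the cell itself included).

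\medskip\noindent\emph{Step 3: choice of the codes.}
A cell of side between $2$ and $t_\Gamma$ is \emph{lost} in each of the following cases:
\begin{itemize}
\item[(L1)] it is rough;
\item[(L2)] it has a new node with two steep halves;
\item[(L3)] it has depth $j$ and a $j$-crowded side;
\item[(L4)] it has depth $M$ and a steep side;
\item[(L5)] it lies in a large wall, has side $T$, and $|v|>\theta_T/2$ at one of its corners.
\end{itemize}
All cells in this range of sides have depth at least $m$.

On a large wall, take the zero code. A cell of side $T$ which is not lost is calm, and $\tilde v$ vanishes at its corners by (a).

On a small wall, store the values of $\tilde v$ on $\overline\Gamma\cap t_\Gamma\Z^d$; their size is checked in Step 5. Recursively split every cell of side at least $2$ which is neither calm nor lost. By (L4), this stops at depth $M$ at the latest. A split cell of depth $j$ has a steep side which is not $j$-crowded. Each of the $(d-1)(2^j+1)^{d-2}$ grid lines of $\overline\Gamma$ at this depth contains at most one such side, and a side belongs to at most $2^{d-2}$ cells. So at most $8\cdot2^{j(d-2)}$ cells of depth $j$ are split.

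By (L2), every new node of a split cell follows rule (b) or (c). If the cell has depth $j$ and side $2t$, then $\eta(t,j(\nu))$ is an integer multiple of $\eta(t,j+1)$, and $\eta(t,j+1)\ge2^{j-M}\theta_t$. By \eqref{e:link}, admissible instructions reproduce $\tilde v$ exactly at all these nodes. The final cells are calm, lost, or of side $1$.

By Step 2, on every wall the coded function equals $\tilde v$ outside the lost cells. Let $D$ be the sum, over all lost cells of all walls, of their numbers of points.

\medskip\noindent\emph{Step 4: averaging over the shifts.}
We prove that
\begin{equation}\label{e:expect}
\Ex\Big[\beta\sum_\nu t(\nu)^{d-2}\alpha_\nu^2+\lambda D\Big]\le Cm2^{-m}E .
\end{equation}
Call a dyadic segment of length $t$ \emph{$j$-exposed} if $2^{j-1}t\le2^p$, its $d-1$ transverse coordinates are multiples of $t$, and one of them is a multiple of $2^{j-1}t$. The sides of a cell of depth $j$ are $j$-exposed. So are the halves of a node with $j(\nu)\ge j\ge2$.

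Fix a line of the extended image in direction $k$, and fix $\xi_k$. This determines the dyadic segments of the line. Over the other components of $\xi$, a segment of length $t$ is $j$-exposed with probability at most $C2^{-j}t^{1-d}$. Suppose now that weights $a(J)\ge0$ on the dyadic segments depend only on the line and on $\xi_k$, and that their sum on each line is at most $\kappa$ times its energy. Then
\begin{equation}\label{e:avg}
\Ex\sum_{J\ j\text{-exposed}}|J|^{d-1}a(J)\le C\kappa2^{-j}E .
\end{equation}
Parallel walls are disjoint, so a node belongs to a bounded number of cells of any given side. A cell of side $t$ has $O(t^{d-1})$ points. We can now bound each contribution to \eqref{e:expect}.

Under rule (b), $|\Delta_\nu|\le2\theta_t$ and $\beta\alpha_\nu^2/t=\min(\beta c_\nu^2/t,\lambda)$. At a node responsible for (L1), $\lambda\le C\min(\beta c_\nu^2/t,\lambda)$. Attach each term of Lemma~\ref{l:line}(iii) to the left half of its segment. By \eqref{e:avg}, these two contributions are at most $C2^{-m}E$.

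Under rule (c), let $j=\min(j(\nu),M)$. Then $\beta\alpha_\nu^2/t\le4^{j-M}\lambda$, and the steep half is $j$-exposed. By Lemma~\ref{l:line}(i), rule (c) and case (L4) contribute at most
\[
C(p+1)E\sum_{j\le M}2^{-j}4^{j-M}\le C(p+1)2^{-M}E\le C2^{-m}E .
\]

In case (L2), both halves are $1$-crowded and $m$-exposed. By Lemma~\ref{l:line}(ii), cases (L2) and (L3) contribute at most $C2^{-m}E+CE\sum_{j\ge m}j2^{-j}\le Cm2^{-m}E$.

Rule (a) and case (L5) occur only if $T<2^p$. By \eqref{e:T}, a top node responsible for either contributes at most $CT^d\min(T^{2\sigma}v_\nu^2,\lambda/T)$. A given point of the extended image is a top node with $j(\nu)>m$ with probability at most $d\,2^{-m}T^{-d}$. By Proposition~\ref{p:stab}, the expected total is at most $C2^{-m}E$. This proves \eqref{e:expect}.

By Markov's inequality and Lemma~\ref{l:hier}, with probability at least $7/8$,
\begin{equation}\label{e:w0}
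\beta T^{-2}\|w^0\|^2+\beta\|\nabla w^0\|^2+\lambda D\le Cm2^{-m}E .
\end{equation}

\medskip\noindent\emph{Step 5: removal of the low frequencies.}
The norm $\tn\cdot$ amplifies coarse averages, so those of $w^0$ must be cancelled. If $16T>2^p$, simply let $w$ be the restriction of $w^0$ to $\Omega$.

Otherwise $n>8T$. With probability at least $1-2d/16\ge5/8$, every dyadic cube $B$ of side $16T$ meeting $\Omega$ contains a dyadic cube $Q(B)\subset\Omega$ of side $T$. Indeed, this can fail only if, in some coordinate, a dyadic interval of length $16T$ cuts off between $1$ and $T-1$ points at one end of $\Omega$. For such a shift, define on $\Omega$
\[
w=w^0-\sum_Bg_B\,\zeta_{Q(B)},\qquad g_B=(2/T)^d\sum_{i\in B\cap\Omega}w^0_i .
\]
Then $w\in(q'\Z)^\Omega$ and $\sum_Bg_B^2\le CT^{-d}\|w^0\|^2$, so \eqref{e:w0} remains true for $w$. The bubbles vanish on walls of side greater than $T$. On the other walls, we add them to the codes through item (iv). Thus $\mis(v-w,b)\le D$.

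In both cases, after extending $w$ by zero, only scales $t\le16T$ contribute to $\tn w$. By \eqref{e:T},
\[
\tn w^2\le CT^{2\sigma}\|w\|^2\le C\beta T^{-2}\|w\|^2 .
\]
The required estimate therefore holds with probability at least $1/2$. Finally, \eqref{e:crude}, \eqref{e:T} and \eqref{e:w0} show that all values of $v$, $w^0$, $w$ and all $g_B$ are bounded by $C\sqrt E$. The stored numbers and the values of $v-w$ thus belong to $\mathcal U$ if $C_0$ is large enough.
\end{proof}

\subsection{Approximation theorem}

\begin{theorem}\label{t:main}
Suppose that Assumptions~\ref{a:psi} and~\ref{a:H} hold. Let $\varepsilon\in(0,1]$, and run Algorithm~\eqref{e:algo} with $\gamma=c\varepsilon$, where $c$ is small enough and $C_2$ is large enough. For every $x_0\in\R^\Omega$,
\begin{equation}\label{e:rate}
(\forall k\in\mathbb N)\qquad F_\delta(x_k)\le(1+\varepsilon)\min F_\delta+2^{-k}F_\delta(x_0).
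\end{equation}
Moreover, an image $x$ with $F_\delta(x)\le(1+\varepsilon)\min F_\delta$ can be computed in $(N/\varepsilon)^{C\varepsilon^{-16d}}$ operations. None of the constants depends on $y$, $\lambda$, $\delta$ or $h$.
\end{theorem}

\begin{proof}
Consider an iteration with $a=F_\delta(x_k)>0$. Let $\widehat x$ be a global minimizer, and put $x'=\rd_q(\widehat x)$ and $v=x'-z\in(q\Z)^\Omega$. By \eqref{e:round},
\[
\sqrt{F_\delta(x')}\le\sqrt{F^*}+C\gamma\sqrt a,\qquad F_\delta(z)\le Ca .
\]
By \eqref{e:tri} and \eqref{e:compare}, $\|v\|_{-\sigma}^2+\mathcal E_\beta(v)\le Ca$. Proposition~\ref{p:struct} thus applies if $C_2$ is large enough.

Our choice of $m$ gives $m2^{-m}\le C2^{-m/4}\le C\gamma^2$. The vector $v$ does not depend on the shift, so Lemma~\ref{l:maj}(ii) gives $R(v)\le C\gamma^2a$ for at least three quarters of the shifts. Hence there are a shift and a pair $(w,b)$ as in Proposition~\ref{p:struct} such that
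\[
R(v)+\tn w^2+\beta\|\nabla w\|^2+\lambda\mis(v-w,b)\le C\gamma^2a .
\]
By Lemma~\ref{l:maj}(i) and \eqref{e:compare}, $R(w)+G(w)\le C\gamma^2a$. The pair $(v-w,b)$ is admissible in the minimization of $\Theta_z$. Using \eqref{e:sand} and then \eqref{e:tri}, we obtain
\begin{align*}
F_\delta(x_{k+1})\le\Theta_z(v-w,b)
&\le F_\delta(x'-w)+2R(v)+2R(w)+2\lambda\mis(v-w,b)\\
&\le\big(\sqrt{F^*}+C\gamma\sqrt a\big)^2+C\gamma^2a\ \le\ F^*+C\gamma F_\delta(x_k).
\end{align*}
Choose $c$ so that $C\gamma\le\varepsilon/2$. Since $1/(1-\varepsilon/2)\le1+\varepsilon$, iteration gives \eqref{e:rate}.

There are at most $2^dN$ shifts, $|\mathcal U|\le CN^5/\gamma$, and $4^{md}\le C\gamma^{-16d}$. By Lemma~\ref{l:dp}, one iteration has the announced cost. It remains to bound the number of iterations by a suitable choice of $x_0$.

Let $\bar x$ be the least squares solution, so that
\[
F_\delta(x)=\tfrac12\|H\bar x-y\|^2+\tfrac12\|H(x-\bar x)\|^2+\Psi_\delta(x).
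\]
Put $a_e=|\nabla_e\bar x|$. For each edge, either $|\nabla_e\widehat x|\ge a_e/2$ or $\|\widehat x-\bar x\|^2\ge a_e^2/8$. Hence $\min(\psi_\delta(a_e),a_e^2)\le CF^*$. Call $e$ weak if $a_e^2\le\psi_\delta(a_e)$, and let $a_*$ be the largest $a_e$ over weak edges, or $0$ if there is none. Then $a_*^2\le CF^*$. Since $\psi_\delta(a)/a^2$ is nonincreasing, every other edge has $a_e>a_*$.

On each connected component of the graph of weak edges, let $x_0$ be constant and equal to one of the values of $\bar x$ there. Then $\|x_0-\bar x\|_\infty\le Na_*$. On the other edges,
\[
\psi_\delta(|\nabla_ex_0|)\le(2N+1)^2\psi_\delta(a_e)\le CN^2F^* .
\]
With \eqref{e:crude}, this gives $F_\delta(x_0)\le CN^4F^*$. Applying \eqref{e:rate} with $\varepsilon/2$ shows that $O(\log(N/\varepsilon))$ iterations suffice.
\end{proof}

\section{Application to image reconstruction}\label{s:appl}

\subsection{Complete and sampled data}

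By Proposition~\ref{p:xray}, Theorem~\ref{t:main} applies to $H=\X$. It also transfers to finite sets of measurements.

\begin{corollary}\label{c:rays}
Fix $\varepsilon\in(0,1)$ and suppose that Assumption~\ref{a:psi} holds.
\begin{enumerate}
\item If $a\|\X v\|^2\le\|Hv\|^2\le b\|\X v\|^2$ for all $v$, with given $0<a\le b$, then Problem~\eqref{e:pb} can be solved within the ratio $(1+\varepsilon)b/a$ in polynomial time.
\item Let $H$ compute the integrals along $r\ge C\varepsilon^{-2}N\log N$ independent lines, drawn uniformly among those meeting the ball circumscribed about the image. With probability at least $1-1/N$, the ratio $1+\varepsilon$ is achieved in polynomial time, simultaneously for all $y$, $\lambda$ and $\delta$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) Let $\bar x$ be the least squares solution for $H$, and let $\widetilde F(x)=\frac a2\|\X(x-\bar x)\|^2+\Psi_\delta(x)$. With $f_0=\frac12\|H\bar x-y\|^2\ge0$, we have $f_0+\widetilde F\le F_\delta\le f_0+(b/a)\widetilde F$. Apply Theorem~\ref{t:main} to $\widetilde F/a$.

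(ii) We use the matrix Chernoff bound \cite[Theorem 1.1]{Tro}. It states that, if independent positive semidefinite $N\times N$ matrices have norms at most $\kappa$ and expectations summing to the identity, then their sum has its spectrum in $[1-\epsilon,1+\epsilon]$ with probability at least $1-2Ne^{-\epsilon^2/(3\kappa)}$, for $\epsilon\in(0,1)$.

The set of admissible lines has measure $\mu\le Cn^{d-1}$. A row $g^\top$ of $H$ lists intersection lengths, so $\|g\|^2\le Cn$. The matrix $K=\X^*\X$ on $\R^\Omega$ satisfies $K\succeq cI$ and is the expectation of $\mu gg^\top$. The bound applies to the matrices $(\mu/r)K^{-1/2}gg^\top K^{-1/2}$ with $\kappa=CN/r$. Taking $\epsilon=\varepsilon/10$ and using (i) with accuracy $\epsilon$ gives the claim.
\end{proof}

\subsection{Dependence on the accuracy}

In the next two results, $d=2$, $\delta=0$ and the penalty is anisotropic. Thus $\Psi_0$ is $\lambda$ times the number of \emph{jumps}, that is, of edges with a nonzero difference.

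\begin{proposition}\label{p:fptas}
Let $H=\X$. Unless $\mathrm P=\mathrm{NP}$, the ratio $1+\varepsilon$ cannot be achieved in time polynomial in $N$ and $1/\varepsilon$, even when $y=\X\bar x$ and $\lambda$ and the values of $\bar x$ are polynomially bounded integers.
\end{proposition}

\begin{proof}
Given a connected planar graph with $g$ edges and $k$ terminals, it is NP-hard to find a smallest set of edges separating all terminals \cite{Dah}. Let $g^*$ be its size. By \cite{TT}, one can represent the vertices by disjoint horizontal segments, and each edge by a vertical segment joining those of its ends and meeting no other, with integer coordinates of size $O(g)$.

Scale this drawing by $4D$, where $D$ is a large polynomial in $g$. Lengthen each horizontal segment by $D$ at both ends, and thicken it upwards into a rectangle with $D$ rows for a terminal and $g+1$ rows otherwise. Vertical segments become columns one pixel wide. Let $W$ be the union of these shapes, and let $J$ count the grid edges with an end outside $W$. The set $W$ has $P=O(g^3D)$ pixels outside the terminals.

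Set $\bar x=l$ on the $l$th terminal and $\bar x=0$ on the rest of $W$. Outside $W$, give the pixels distinct positive multiples of a large integer $Y$. An optimal cut gives an image with at most $J+g^*$ jumps, which differs from $\bar x$ by at most $k$ on at most $P$ pixels. The entries of $\X^*\X$ are $O(1/(1+|i-j|))$, so its data term is at most $Ck^2P^{3/2}$. Take $\lambda=\lceil4Ck^2P^{3/2}\rceil$. Then $F^*\le\lambda(J+g^*+1/4)$, and accuracy $\varepsilon=1/(4N)$ yields an image $x$ with $F_0(x)<\lambda(J+g^*+1)$.

By \eqref{e:crude}, $\|x-\bar x\|^2\le C\lambda N$. A polynomially large $Y$ therefore forces the $J$ outer edges to be jumps. Consequently, $x$ has at most $g^*$ jumps in $W$, and its data term is at most $\lambda(g+1)$. Each rectangle contains a row without jumps. Choose one, and label the vertex by the value of $x$ on it.

For the $l$th terminal, choose this row in a horizontal strip without jumps, of height $r\ge D/(2g+2)$. Let $a$ be its label. Testing $x-\bar x$ against a hat function supported in a square of side $r$ in the strip gives
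\[
(a-l)^2r^3\le C\|x-\bar x\|_{-1/2}^2\le C\lambda(g+1).
\]
Since $\lambda$ grows only as $D^{3/2}$, we have $|a-l|<1/2$ for $D$ large. The terminals thus have distinct labels. Each graph edge whose ends have different labels accounts for a separate jump, in its column between the two chosen rows. These edges form a cut of size at most $g^*$.
\end{proof}

\subsection{Incomplete data}

\begin{proposition}\label{p:two}
Let $H$ compute only the row sums and the column sums. Unless $\mathrm P=\mathrm{NP}$, Problem~\eqref{e:pb} has no polynomial-time approximation scheme.
\end{proposition}

\begin{proof}
The maximum independent set problem in cubic graphs has no such scheme unless $\mathrm P=\mathrm{NP}$ \cite{AK}. Take a cubic graph with $k$ vertices, $g=3k/2$ edges and independence number $\alpha\ge k/4$.

For each vertex $u$, create three integer vectors $a_{u,e}$, indexed by its edges, equal to $(1,0)$, $(0,1)$ and $(-1,-1)$ in two coordinates reserved for $u$. For each edge $e$, create a new basis vector $c_e$ and the two vectors $-a_{u,e}-c_e$, $u\in e$. Add the vector $\sum_ec_e$, so that the total is zero. Encode these $I\le8k$ vectors as integers in base $10I$, which preserves the zero-sum subsets. We call these integers items.

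The only nonempty zero-sum subsets of at most three items are the triples $\{a_{u,e}\}_{e\ni u}$ and $\{a_{u,e},c_e,-a_{u,e}-c_e\}$. An independent set of size $\alpha$ gives $g+\alpha$ disjoint triples. Conversely, $\pi$ disjoint triples give an independent set of size at least $\pi-g$: take the selected vertices, and delete one end of each edge joining two of them.

Let $n=10I(I+1)$ and $\lambda=1/(200In)$. Prescribe the positive items as row sums and the absolute values of the negative items as column sums, on \emph{special} lines at positions $10I,20I,\dots$. All other sums are zero. A zero-sum triple is realized by two isolated pixels, with $8$ jumps. Any remaining item is realized by a pixel in the first row or column, with $3$ jumps, and one corner pixel restores the zero sums there. Hence $F^*\le\lambda(3I-g-\alpha+2)$.

Now let $F_0(x)\le4I\lambda$. Then $x$ has at most $4I$ jumps, and $\|Hx-y\|_1<1/3$. All rows and columns without jumps carry the same constant, and at least $n$ of them are not special. Subtracting this constant therefore at most triples $\|Hx-y\|_1$. We may thus assume that it is zero and that $\|Hx-y\|_1<1$.

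Group the rows which are special or contain a jump into maximal runs of consecutive rows, and do the same for columns. A run has length at most $5I$. It contains at most one special line, and none if it touches the border. Form a multigraph on the runs, in which each connected component of the support of $x$ joins its row run to its column run. Merge all runs touching the border into one root.

An edge away from the root accounts for at least $4$ jumps, and any other edge which is not a loop for at least $3$. Consider a connected component of the multigraph with $r\ge1$ special lines. If it contains the root, it accounts for at least $3r$ jumps. Otherwise, its items have an integer sum of modulus less than $1$, hence zero. So $r\ge3$, and it accounts for at least $4(r-1)$ jumps. This is at least $3r$ unless $r=3$, when it is $3r-1$.

We can thus read from $x$ a family of $\pi$ disjoint zero-sum triples with $F_0(x)\ge\lambda(3I-\pi)$. For small $\varepsilon$, the ratio $1+\varepsilon$ gives an independent set of size at least $\alpha-2-4I\varepsilon\ge(1-128\varepsilon)\alpha-2$. Treating small graphs by enumeration, we would obtain an approximation scheme for cubic graphs.
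\end{proof}

\section{Conclusion}

We have shown that $\ell_2-\ell_0$ penalized least squares reconstruction from complete X-ray data admits a polynomial-time approximation scheme in two and three dimensions, uniformly in the regularization parameters and up to the $\ell_0$ limit. The density and the ill-conditioning of the operator therefore do not prevent global minimization to any fixed relative accuracy, whereas missing projections can. Our proof does not cover operators smoothing by more than half a derivative, limited-angle data, or the robust data terms also used in \cite{CJPT}. It also remains open whether the exponent of $N$ can be made independent of the accuracy.

\end{document}
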